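# A short convergence proof for an interior-point trust-region algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** El-Sobky and Ashry replace a nonlinear bilevel programming problem by a smooth problem with equality constraints and bounds, which they solve by an interior-point trust-region algorithm. We give a short direct proof of their convergence theorem: the constraint violation tends to zero, and the algorithm terminates for every tolerance $\varepsilon>0$. We use their five listed assumptions and the conditions they use without listing, namely interior iterates, bounded scaling matrices and well-conditioned null-space bases. The proof also bounds the number of iterations by $O(\varepsilon^{-4})$. The limit in their statement must in general be read as a lower limit. We prove the full limit when the penalty parameter is bounded, or when the scaling eventually stops switching for the variables that approach a bound. An example shows that it can fail otherwise.

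**Keywords:** trust region; affine scaling; augmented Lagrangian; global convergence; iteration complexity

**Mathematics Subject Classification:** 65K05, 90C30, 90C55

## 1. Introduction

A nonlinear bilevel programming problem models a leader whose decision $t$ is answered optimally by a follower:

$$\min_t\ f_u(t,y)\quad\text{s.t.}\quad g_u(t,y)\le0,\quad y\in\arg\min_{y'}\{f_l(t,y'):g_l(t,y')\le 0\}. \tag{1.1}$$

Using slack variables and a stationarity equation for the follower, El-Sobky and Ashry [7] pass from (1.1) to a problem of the form

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\in G=\{x\in\mathbb R^n: v\le x\le w\}, \tag{1.2}$$

where the bounds may be infinite. Their convergence theory concerns only (1.2), and so does ours. Their algorithm combines the scaling matrix of Das [3], the Byrd–Omojokun decomposition of the step [10], and an augmented Lagrangian merit function.

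The main result, [7, Theorem 3.2], says that the algorithm terminates because the residual

$$\omega_k=\|Z_k^TP_k\nabla_x\ell_k\|+\|h_k\|$$

tends to zero. The argument given there is content with a subsequence, so what it addresses is termination, that is, $\liminf\omega_k=0$. We prove this, together with $\|h_k\|\to0$ and an iteration bound, under the assumptions of Section 3.1. The full limit is treated in Theorem 3.3. Example 4.2 shows that it is false without a further hypothesis.

The closest earlier theory is that of Dennis, El-Alem and Maciel [4], whose penalty update goes back to [6]. Related methods with bounds are analysed in [5, 9], and complexity bounds for a different composite-step method are given in [2]. The proof in [7] follows the pattern of [4]. It uses twelve lemmas and two arguments by contradiction, each split according to whether the penalty parameter $\rho$ is bounded.

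Our proof of termination uses four lemmas and a count of iterations, with no subsequences and no such split. Lemmas 3.1 and 3.2 are standard estimates from [4, 7], proved here in full. Two observations replace the rest.

- Near the feasible set, the radius never falls below a fixed multiple of $\|Z_k^TP_k\nabla_x\ell_k\|/\sqrt\rho$. This one threshold controls both the progress of an iteration and the growth of $\rho$.
- The merit function plus a fixed multiple of $1/\rho$ decreases at every iteration, even when $\rho$ is raised.

The first sharpens the radius estimates of [4, 7]. The second is related to the treatment of unbounded penalty parameters in line-search methods by Gill, Murray, Saunders and Wright [8].

Section 2 describes the algorithm, Section 3 proves the theorems, Section 4 gives two examples, and Section 5 concludes. Norms are Euclidean, and a subscript $k$ denotes evaluation at the $k$th iterate.

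## 2. The interior-point trust-region algorithm

### 2.1. The scaling matrix

Let $\ell(x,\lambda)=f(x)+\lambda^Th(x)$, and let $\lambda_k$ minimize $\|\nabla f_k+\nabla h_k\lambda\|$. The diagonal matrix $P_k$ has entries

$$p_k^{(i)}=\begin{cases}\sqrt{x_k^{(i)}-v^{(i)}}&\text{if } v^{(i)}>-\infty\text{ and }(\nabla_x\ell_k)^{(i)}\ge0,\\ \sqrt{w^{(i)}-x_k^{(i)}}&\text{if } w^{(i)}<\infty\text{ and }(\nabla_x\ell_k)^{(i)}<0,\\ 1&\text{otherwise.}\end{cases}\tag{2.1}$$

Let $B_k=P_kH_kP_k+D_k$, where $H_k$ is a symmetric Hessian approximation. The matrix $D_k$ is diagonal, with $i$th entry $|(\nabla_x\ell_k)^{(i)}|$ in the first two cases of (2.1) and $0$ in the third. Put

$$g_k=P_k\nabla_x\ell_k,\qquad A_k=(P_k\nabla h_k)^T,$$

and let the columns of $Z_k$ be a basis of $\ker A_k$. We write

$$\theta_k=\|h_k\|,\qquad \chi_k=\|Z_k^Tg_k\|,\qquad \omega_k=\chi_k+\theta_k .$$

The subscript $k$ is dropped within a single iteration.

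### 2.2. The trust-region step

Fix $\zeta\in(0,1)$. A *trial* with radius $\delta$ computes $d=d^n+Z\bar d$ from the subproblems

$$\min\ \|h+Ad^n\|^2\quad\text{s.t.}\quad\|d^n\|\le\zeta\delta,\tag{2.2}$$

$$\min\ Q(\bar d)=\bar g^T\bar d+\tfrac12\bar d^TZ^TBZ\bar d\quad\text{s.t.}\quad\|Z\bar d\|^2\le\delta^2-\|d^n\|^2,\tag{2.3}$$

where $\bar g=Z^T(g+Bd^n)$. Both are solved approximately by Steihaug's conjugate gradient method [11].

We need one property of that method. Apply it to $q(s)=y^Ts+\frac12s^TKs$, where $\|K\|\le b$, on a trust region containing the ball $\|s\|\le R$. It returns a point $s$ in the Krylov space of $K$ and $y$ with

$$\min\{-q(s),\,-y^Ts\}\ge\tfrac12\|y\|\min\{R,\|y\|/b\}.\tag{2.4}$$

Indeed, the first iterate is the Cauchy point $s_1=-\nu y$, for which $\nu\|y\|\ge\min\{R,\|y\|/b\}$ and $-q(s_1)\ge\frac12\nu\|y\|^2$. Each later move decreases $q$. It also decreases $y^Ts$, because it goes forward along a conjugate direction $p$ for which $-y^Tp$ is the squared norm of the current residual.

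In particular $d^n\in\operatorname{range}A^T$, so $d^n\perp Z\bar d$ and $\|d\|\le\delta$.

The trial point is $x^+=x+\gamma Pd$, where $\gamma\in(0,1]$ keeps $x^+$ in $G$. In [7], $\gamma$ is the largest such number. We allow any choice. Let $\lambda^+$ be the least-squares multiplier at $x^+$, put $\Delta\lambda=\lambda^+-\lambda$, and define

$$V=\theta^2-\|h+\gamma Ad\|^2,\qquad M=-\gamma g^Td-\tfrac12\gamma^2d^TBd-\Delta\lambda^T(h+\gamma Ad).$$

For the merit function $\Phi(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|h(x)\|^2$, the actual and predicted reductions are

$$Ared=\Phi(x,\lambda;\rho)-\Phi(x^+,\lambda^+;\rho),\qquad Pred=M+\rho V.$$

**Algorithm 2.1.** Choose $x_0\in\operatorname{int}G$, $\tau_1,\beta_1\in(0,1)$, $c_0>0$, $0<\delta_{\min}\le\delta_{\max}$ and $\varepsilon\ge0$. Set $\rho=1$ and $k=0$.

- **Step 1.** If $\omega_k\le\varepsilon$, stop. Otherwise take $\delta\in[\delta_{\min},\delta_{\max}]$.
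- **Step 2.** Compute a trial with radius $\delta$.
- **Step 3.** If $M<-\rho V/2$, raise $\rho$ to $c_0-2M/V$.
- **Step 4.** If $Pred\le0$ or $Ared<\tau_1Pred$, reject the trial and return to Step 2 with radius $\delta_+=\beta_1\|d\|$. Otherwise set $x_{k+1}=x^+$, increase $k$ by one, and go to Step 1.

We write $\rho_k,\gamma_k,\delta_k,Pred_k$ for the values at the accepted trial of iteration $k$, and set $\rho_{-1}=1$.

The radius update of [7] is a special case of Step 1. The test [7, (2.32)] is printed with its inequality reversed, and Step 3 is the version used in the proofs there. We omit the additional stopping test on $\|d\|$, which can only end a run earlier.

## 3. Global convergence theory

### 3.1. General assumptions

Let $\Omega$ be a convex set containing all iterates and trial points. The assumptions listed in [7] are the following.

- **[GS1]** $f$ and $h$ are twice continuously differentiable on $\Omega$.
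- **[GS2]** Each $A_k$ has full row rank.
- **[GS3]** $f$, $h$ and their first and second derivatives are bounded on $\Omega$, and the matrices $A_k^T(A_kA_k^T)^{-1}$ are bounded.
- **[GS4]** The multipliers computed by the algorithm, including those at trial points, are bounded.
- **[GS5]** The matrices $H_k$ are bounded.

Two more conditions belong to the setting of [7], although they are not in its list.

- **[S1]** The matrices $P_k$, $Z_k$ and $(Z_k^TZ_k)^{-1}$ are bounded.
- **[S2]** The iterates lie in $\operatorname{int}G$, and $\inf_k\gamma_k>0$.

Condition S1 is used tacitly in [7, (3.1) and Lemmas 3.1–3.3]. It holds, for instance, for bounded iterates and orthonormal bases.

Interior iterates are required in [7, Sections 2.1 and 3.1]. With the choice of $\gamma$ made there, $\gamma_k<1$ would put $x_{k+1}$ on the boundary. Thus S2 holds in that setting with $\gamma_k=1$. Our form of S2 also covers damped steps, and it puts no restriction on rejected trials.

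These seven conditions are assumed throughout Section 3, but the lemmas do not use the lower bound on $\gamma_k$. The letters $c$ and $C$ denote positive constants that depend only on the bounds above and on the parameters other than $\varepsilon$. They may change from line to line. The assumptions imply that $g,A,B,\theta,\chi$ are bounded and that $\|A^T\mu\|\ge c\|\mu\|$ for all $\mu$.

### 3.2. Technical lemmas

The first lemma collects the estimates for a single trial.

**Lemma 3.1.** *Every trial satisfies*

$$V\ge c\gamma\theta\min\{\theta,\delta\},\tag{3.1}$$

$$M\ge\gamma\,(c\chi\min\{\chi,\delta\}-C\theta),\tag{3.2}$$

$$|Ared-Pred|\le C\gamma\|d\|^2(1+\rho\theta+\rho\|d\|).\tag{3.3}$$

*Proof.* Since $\|A^Th\|\ge c\theta$, (2.4) gives $\theta^2-\|h+Ad^n\|^2\ge c\theta\min\{\theta,\delta\}$. As $Ad=Ad^n$, convexity in $\gamma$ gives (3.1). In particular $\|h+\gamma Ad\|\le\theta$ and $\|Ad^n\|\le2\theta$. Hence $\|d^n\|\le C\theta$, because $d^n\in\operatorname{range}A^T$.

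For (3.2), let $F(x,\mu)=\nabla h(x)^T\nabla_x\ell(x,\mu)$. The least-squares conditions are $F(x,\lambda)=F(x^+,\lambda^+)=0$, so

$$\|\nabla h^T\nabla h\,\Delta\lambda\|=\|F(x,\lambda^+)-F(x^+,\lambda^+)\|\le C\gamma .$$

Since $P$ is bounded, $\|\nabla h\,\mu\|\ge c\|\mu\|$ for all $\mu$, and therefore $\|\Delta\lambda\|\le C\gamma$. Now expand

$$M=-Q(\gamma\bar d)-\gamma g^Td^n-\tfrac12\gamma^2(d^n)^TBd^n+\gamma(1-\gamma)(d^n)^TBZ\bar d-\Delta\lambda^T(h+\gamma Ad).$$

Each term after the first has absolute value at most $C\gamma\theta$. The region in (2.3) contains a ball of radius $c\delta$, so (2.4) gives

$$-Q(\gamma\bar d)=\gamma\big[(1-\gamma)(-\bar g^T\bar d)+\gamma(-Q(\bar d))\big]\ge c\gamma\|\bar g\|\min\{\|\bar g\|,\delta\}.$$

This proves (3.2), because $|\,\|\bar g\|-\chi|\le C\theta$ and $s\mapsto s\min\{s,\delta\}$ is $2\delta_{\max}$-Lipschitz on $[0,\infty)$.

Finally, write $h(x^+)=h+\gamma Ad+e$, where $\|e\|\le C\gamma^2\|d\|^2$. Then

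$$Ared-Pred=\big[\ell(x,\lambda)+\gamma g^Td-\ell(x^+,\lambda)\big]+\tfrac12\gamma^2d^TBd-\Delta\lambda^Te-\rho\big[2(h+\gamma Ad)^Te+\|e\|^2\big].$$

Taylor's theorem and $\|d\|\le\delta_{\max}$ give (3.3). $\square$

If $\theta>0$, then $V>0$. If $\theta=0$, then $\chi>0$ by Step 1, so $M>0$. Thus $d\ne0$, and Step 3 never divides by zero. After Step 3 we have $\rho\ge1$ and $Pred\ge\rho V/2$. A rejected trial satisfies $(1-\tau_1)Pred\le|Ared-Pred|$, so its successor radius $\delta_+\in(0,\beta_1\delta]$ obeys

$$Pred\le C\gamma\delta_+^2(1+\rho\theta+\rho\delta_+).\tag{3.4}$$

The next lemma measures progress by the constraint violation.

**Lemma 3.2.** *Every trial satisfies $\delta\ge c\theta$ and $Pred\ge c\gamma\rho\theta^2$. There is a constant $K_0$ such that $\rho\theta\le K_0$ whenever $\rho$ has just been raised.*

*Proof.* The first radius of an iteration is at least $\delta_{\min}\ge c\theta$. After a rejection, (3.1), (3.4) and $Pred\ge\rho V/2$ give $\theta\min\{\theta,\delta_+\}\le C\delta_+^2$, so $\delta_+\ge c\theta$. Hence every trial has $V\ge c\gamma\theta^2$, which gives the bound on $Pred$. Since $-M\le C\gamma\theta$, a raised value satisfies $\rho=c_0-2M/V\le c_0+C/\theta$. $\square$

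When the constraint violation is small, the reduced gradient takes over.

**Lemma 3.3.** *There is a constant $\alpha>0$ with the following property. Put $r=\alpha\chi_k/\sqrt{\rho_{k-1}}$, and suppose that*

$$\theta_k\le\alpha\chi_k r.\tag{3.5}$$

*Then $\theta_k\le r\le\chi_k$, the penalty parameter is not raised in iteration $k$, and every trial of that iteration satisfies $\delta\ge r$ and $Pred\ge c\gamma\chi\min\{\chi,\delta\}$.*

*Proof.* The constants in this proof do not depend on $\alpha$. Since $\chi$ is bounded and $\rho\ge1$, a small $\alpha$ gives $\theta\le r\le\min\{\chi,\delta_{\min}\}$. In particular $\chi>0$, and the first trial has $\delta\ge r$.

Consider a trial that starts with $\delta\ge r$ and $\rho=\rho_{k-1}$. By (3.5), $\theta\le\alpha\chi\min\{\chi,\delta\}$. For small $\alpha$, (3.2) therefore gives $M\ge c\gamma\chi\min\{\chi,\delta\}>0$. So $\rho$ is not raised, and $Pred\ge M$.

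If this trial were rejected with $\delta_+<r$, then (3.4) would give $\chi r\le Cr^2(1+2\rho r)$, and hence

$$\chi\le C(r+2\rho r^2)\le C\chi(\alpha+2\alpha^2\chi).$$

This is false for small $\alpha$. The lemma follows by induction on the trials. $\square$

Within an iteration the radii shrink geometrically. They are bounded below by $c\theta$ if $\theta>0$, and by $r>0$ if $\theta=0$. Hence every iteration ends with an accepted trial.

The last lemma bounds the total progress, however the penalty parameter behaves.

**Lemma 3.4.** $\sum_kPred_k\le C$.

*Proof.* If $\rho_k>\rho_{k-1}$, then $\theta_k\le K_0/\rho_k$ by Lemma 3.2. So for every $k$,

$$(\rho_k-\rho_{k-1})\theta_k^2\le K_0^2\Big(\frac1{\rho_{k-1}}-\frac1{\rho_k}\Big).$$

Put $\Psi_k=\Phi(x_k,\lambda_k;\rho_{k-1})+K_0^2/\rho_{k-1}$. The inequality above and the acceptance test give

$$\Psi_k\ge\Phi(x_k,\lambda_k;\rho_k)+K_0^2/\rho_k\ge\Psi_{k+1}+\tau_1Pred_k .$$

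Since $\Psi_k\ge\ell_k\ge-C$, summing over $k$ proves the claim. $\square$

### 3.3. Fundamental convergence theorems

We begin with feasibility.

**Theorem 3.1.** *Under GS1–GS5, S1 and S2, every infinite run satisfies $\sum_k\|h_k\|^2<\infty$. In particular, $\|h_k\|\to0$.*

*Proof.* Lemma 3.2 and S2 give $Pred_k\ge c\theta_k^2$. Apply Lemma 3.4. $\square$

The main theorem now follows by counting iterations.

**Theorem 3.2.** *Under GS1–GS5, S1 and S2, Algorithm 2.1 with $0<\varepsilon\le1$ terminates after at most $C\varepsilon^{-4}$ iterations, at a point where*

$$\|Z_k^TP_k\nabla_x\ell_k\|+\|h_k\|\le\varepsilon .$$

*With $\varepsilon=0$, either it stops with $\omega_k=0$, or $\liminf_{k\to\infty}\omega_k=0$.*

*Proof.* If (3.5) holds, Lemma 3.3 gives $\omega_k\le2\chi_k$ and

$$\rho_k=\rho_{k-1},\qquad Pred_k\ge c\chi_kr\ge c\,\omega_k^2/\sqrt{\rho_k}.\tag{3.6}$$

If (3.5) fails, then $\chi_k^2\le\alpha^{-2}\sqrt{\rho_k}\,\theta_k$, so $\omega_k^4\le C\rho_k\theta_k^2$. Lemma 3.2 then gives

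$$Pred_k\ge c\,\omega_k^4,\qquad\text{and}\qquad\rho_k\omega_k^4\le C(\rho_k\theta_k)^2\le C\ \text{ if }\rho_k>\rho_{k-1}.\tag{3.7}$$

Let $0<\eta\le1$, and suppose that $\omega_k>\eta$ for all $k<N$. By (3.6) and (3.7), $\rho_k\le C\eta^{-4}$ for these $k$. So in both cases $Pred_k\ge c\eta^4$, and Lemma 3.4 gives $N\le C\eta^{-4}$. Taking $\eta=\varepsilon$ proves the first assertion, and letting $\eta\to0$ proves the second. $\square$

This completes the proof of the convergence theorem. We add conditions under which the lower limit is a limit. Part (b) adapts the classical argument of [1, Theorem 6.4.6].

**Theorem 3.3.** *Under GS1–GS5, S1 and S2, an infinite run satisfies $\lim_{k\to\infty}\omega_k=0$ in each of the following cases:*

*(a) $\{\rho_k\}$ is bounded;*

*(b) for each $i$, either $x_k^{(i)}$ stays bounded away from its bounds, or the same case of (2.1) applies for all large $k$.*

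*Proof.* By Lemma 3.4, $Pred_k\to0$. So (a) follows from (3.6) and (3.7).

For (b), form $\tilde P_k$ from $P_k$ by replacing $p_k^{(i)}$ with $1$ for each variable that stays away from its bounds. The replaced entries lie between two positive constants. Hence

$$\tilde\chi_k=\min_\mu\|\tilde P_k(\nabla f_k+\nabla h_k\mu)\|$$

lies between two constant multiples of $\chi_k$, and the singular values of $\tilde P_k\nabla h_k$ are bounded away from zero. For large $k$, the quantities $\tilde P_k$, $\nabla f_k$ and $\nabla h_k$ are fixed, bounded, uniformly continuous functions of $x_k$. The same is therefore true of $\tilde\chi_k$.

Fix $\eta>0$. By (3.7), every large $k$ with $\tilde\chi_k\ge\eta$ satisfies (3.5). For these $k$, Lemma 3.3 gives $\|x_{k+1}-x_k\|\le C\delta_k\le C_\eta Pred_k$, so these steps have finite total length. Let $j(k)\ge k$ be the first index with $\tilde\chi_{j(k)}<\eta$, which exists by Theorem 3.2. Then $\|x_{j(k)}-x_k\|\to0$, so $\limsup\tilde\chi_k\le\eta$. Thus $\chi_k\to0$, and Theorem 3.1 finishes the proof. $\square$

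## 4. Examples

The examples mark the limits of the theorems and are not used in their proofs. In both, $H_k=0$.

**Example 4.1 (S2 cannot be dropped).** Let $f=x^{(2)}-x^{(1)}$, $h=x^{(1)}+x^{(2)}+1$ and $G=\{x\ge0\}$, with orthonormal $Z_k$. Then $\lambda=0$ and $p^{(1)}=1$, so $\|A\|\ge1$. Since $h$ is affine and $V\ge0$, all trial points lie in the triangle $\{x\in G:h(x)\le h(x_0)\}$. Thus GS1–GS5 and S1 hold, yet $h\ge1$ on $G$.

If $\gamma$ is chosen to keep the iterates interior, the algorithm therefore runs forever for every $\varepsilon<1$. With the choice made in [7], some iterate must reach the boundary. Stalling of this kind is known from Wächter and Biegler [12].

**Example 4.2 (the full limit can fail).** We construct a run that satisfies GS1–GS5, S1 and S2, has $\gamma=1$ in every trial, and has $\limsup\chi_k\ge1/\sqrt2$.

*The problem.* Take $\varepsilon=0$, $\delta_{\min}=\delta_{\max}=1$ and $x=(u,a,b,z)$, with the bounds $a,b\ge0$. Let

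$$f=\varphi(u)+2a-(1+\kappa(u))b,\qquad h=\psi(u)+a-b-b^2+z .$$

The values of $u$ visited by the run, called nodes, will increase in steps of at least $1/2$. We prescribe bounded values and slopes of $\varphi,\psi,\kappa$ at each node as it is reached, always with $\psi'=\kappa'=0$ and $\kappa\ge0$. Patching with a fixed smooth cutoff then gives bounded functions with bounded first and second derivatives.

Put $m=1+2b$. At a node,

$$\nabla f=(\varphi',2,-1-\kappa,0),\quad\nabla h=(0,1,-m,1),\quad\lambda=-\frac{2+m(1+\kappa)}{2+m^2},\quad\partial_b\ell=\frac{2(2b-\kappa)}{2+m^2}.$$

For small $b$ and $\kappa$, the multiplier is near $-1$, so $p_a=\sqrt a$ and $B=\operatorname{diag}(0,2+\lambda,\max\{\partial_b\ell,0\},0)$. Also $p_b=\sqrt b$ if $2b\ge\kappa$, and $p_b=1$ otherwise. We always have $\|A\|\ge1$. In all trials below, the normal step is $d^n=-A^Th/\|A\|^2$.

*The cycles.* The run has one cycle for each $\eta=2^{-j}$, $j\ge j_0$, where $j_0$ is large. Asymptotic notation refers to $\eta\to0$. A cycle consists of three iterates, of which $Y$ and $W$ share a node.

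| iterate | $a$ | $b$ | $h$ | $\kappa$ | $\varphi'$ | $p_b$ |
|---|---|---|---|---|---|---|
| $X$ | $\eta^{10}$ | $\eta^{10}$ | $\eta^3$ | $0$ | $-\eta^4$ | $\sqrt b$ |
| $Y$ | $\eta^{10}$ | $\eta^{10}$ | $0$ | $\eta^2$ | $-\eta^{1/3}$ | $1$ |
| $W$ | $\eta^{10}$ | $\asymp\eta$ | $O(\eta^2)$ | $\eta^2$ | $-\eta^{1/3}$ | $\sqrt b$ |

At each new node we choose $\psi$ to give the listed value of $h$, and we lower $\varphi$ by $\eta^{1/4}$.

*Realizing the steps.* Let $y$ be the orthogonal projection of $-(g+Bd^n)$ onto $\ker A$. Each step below has $Ad=-h$ and $\|d\|=\delta$. Its tangential part $d^t=d-d^n$ makes an angle $o(1)$ with $y$ and satisfies $(d^t)^TBd^t<y^Td^t$.

Choose a symmetric operator $S=I+o(1)$ on $\ker A$ that maps $y$ to a positive multiple of $d^t$. Take $Z=S^{1/2}Z^0$, with $Z^0$ orthonormal. The first conjugate gradient iteration for (2.3) then moves along $d^t$ and stops on the boundary. So these are exactly the steps of the algorithm, for bases with $Z_k^TZ_k\to I$.

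*From $X$ to $Y$.* Take $d=(\sqrt{1-\eta^6},0,0,-\eta^3)$. With $e_1=(1,0,0,0)$, we have $y=\eta^4(e_1+o(1))$ and $(d^t)^TBd^t=O(\eta^{16})$. Moreover $V=\eta^6$ and $M=-(1+o(1))\eta^3$. The inherited penalty parameter is $1$ or $(2+o(1))(2\eta)^{-3}$. So Step 3 raises it to $\rho=(2+o(1))\eta^{-3}$, and $Pred=O(\eta^3)$.

*From $Y$ to $W$.* Here $d^n=0$ and $y=(0,0,\frac12,\frac12)+o(1)$, so

$$\chi=1/\sqrt2+o(1).$$

For radius $\delta$, take $d=(0,0,s,ms)$ with $s=\delta/\sqrt{1+m^2}$. Then $d^TBd=0$, $h(x^+)=-s^2$, and

$$Pred=(1+\kappa)s,\qquad Ared=(1+\kappa)s+\lambda^+s^2-\rho s^4 .$$

The trial is accepted exactly when $\rho s^3-\lambda^+s\le(1-\tau_1)(1+\kappa)$. Since $\lambda^+$ is negative and bounded, and each rejection multiplies $s$ by $\beta_1$, the accepted value satisfies $s\asymp\rho^{-1/3}\asymp\eta$. This gives row $W$.

*From $W$ to the next $X$.* Choose $d_a,d_b$ so that $a$ and $b$ both become $(\eta/2)^{10}$. Choose $d_z$ so that $Ad=-h$, and $d_u>0$ so that $\|d\|=1$. Then $d=e_1+O(\sqrt\eta)$, $y=\eta^{1/3}(e_1+o(1))$ and $(d^t)^TBd^t=O(\eta)$. Also $M=(1+o(1))\eta^{1/3}>0$. So $\rho$ is unchanged and $Pred=O(\eta^{1/3})$.

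*Acceptance and assumptions.* At both ends of the first and third steps, $\Phi-\varphi=O(\eta)$. Hence $Ared=(1+o(1))\eta^{1/4}\ge Pred>0$, and both steps are accepted.

All trial points are interior, so $\gamma=1$. The variable $z$ changes by $O(\eta)$ per cycle, and $\sum_j2^{-j/4}<\infty$. So $z$ and the prescribed values of $\psi$ and $\varphi$ are bounded. All the assumptions therefore hold on $\Omega=\mathbb R\times[0,2]^2\times[-L,L]$ for some $L$. Nevertheless, $\chi_k\to1/\sqrt2$ along the iterates $Y$.

## 5. Concluding remarks

Under the assumptions of Section 3.1, the convergence theorem of [7] follows from the usual one-step estimates, the radius threshold $\alpha\chi/\sqrt\rho$, and the decreasing quantity $\Phi+K_0^2/\rho$. The same argument gives an $O(\varepsilon^{-4})$ iteration bound, which we do not claim to be sharp.

The full limit of the residual can fail only if the penalty parameter diverges and the scaling switches infinitely often for a variable that approaches a bound. Example 4.2 shows that this happens for the algorithm as specified in [7], where $Z_k$ is any basis. With exactly orthonormal bases, the steps of that example still satisfy the Cauchy decrease conditions on which [7] relies. We do not decide whether conjugate gradient steps in such bases can behave in the same way.
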